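# Binding Capacity Makes Inventory Learning Easier: Sharp Logarithmic Regret for Backlogging Systems with Censored Random Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-product backlogging system in which the demand and capacity distributions are unknown and capacity is censored by the order. The known regret bound is $O(\sqrt T)$, and its tightness rests on an example in which capacity never binds. We determine the regret when capacity does bind.

Suppose that demands and capacities are bounded and i.i.d., demand has a density, mean capacity exceeds mean demand by $\delta>0$, and demand exceeds capacity with positive probability. Let $h\le b$ be the holding and backlogging costs, and let $L=\ln(1+b/h)$. We give an algorithm that never salvages and has regret $O(hL^2\delta^{-3}\ln T)$, with a constant depending only on a nondegeneracy parameter. For small $\delta$ and $T\ge(L/\delta)^8$, this is minimax optimal in $T$, $\delta$ and $b/h$ simultaneously. Without binding capacity, the minimax regret is at least of order $\min\{hT,\sqrt{hbT}\}$. For demand densities of bounded variation and small $\delta$, the local minimax coefficient of $\ln T$ is $(1+O(\delta))\,h\sigma^4L^2/(4\delta^3)$, with or without censoring. Here $\sigma^2$ is the sum of the demand and capacity variances.

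*Key words:* inventory; random capacity; censored data; minimax regret; heavy traffic; service level

## 1. Introduction

A firm that starts a new production line must choose a safety stock before it knows its demand or what the line can deliver. It learns about the line indirectly, since a completed order shows only that capacity was sufficient. Chen, Shi and Duenyas (2020) formulated this learning problem and gave a cyclic gradient algorithm with $O(\sqrt T)$ regret. Their rate is tight because their model contains the uncapacitated newsvendor problem. That example does not tell us the cost of learning a system in which capacity actually binds. Nor does it tell us how this cost depends on utilization and on the service level.

One would expect binding capacity to make learning harder, because mistakes persist and observations are censored. We show that, at any fixed utilization, it makes learning exponentially cheaper in both the horizon and the backlogging cost. In a capacitated system, a rare stockout is caused by a long run of ordinary bad periods. Its probability can therefore be inferred from ordinary data, without waiting for stockouts to occur.

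### 1.1. Main Results and Connections to Prior Work

Let $D,U\in[0,1]$ denote demand and capacity, and put
$$\delta=\mathbb E U-\mathbb E D,\qquad \sigma^2=\operatorname{Var}D+\operatorname{Var}U,\qquad L=\ln(1+b/h),\qquad \kappa=\frac{h\sigma^4L^2}{4\delta^3}.$$
We assume $b\ge h$, $\delta>0$, $\mathbb P(D>U)>0$, and that $D$ has a density. Assumption 1 quantifies the last two conditions by one parameter $\gamma$, on which our constants depend.

1. **The rate.** Our algorithm has regret $O(\kappa\ln T)$ for all $T\ge2$ (Theorem 1). For small $\delta$ and $T\ge(L/\delta)^8$, no policy does better in the worst case (Corollary 1). In particular, every instance of Chen et al. (2020) in which demand can exceed capacity admits logarithmic regret. Their bound is of order $\sqrt T$, grows at least linearly in $b$, and uses salvaging.
2. **The constant.** For demand densities of bounded variation and small $\delta$, the local minimax coefficient of $\ln T$ is $(1+O(\delta))\kappa$ (Theorems 1 and 2). The lower bound allows the firm to see capacity before ordering and to salvage for free. These two advantages therefore have no first-order value in heavy traffic.
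3. **The separation.** If capacity never binds, the minimax regret is at least of order $\min\{hT,\sqrt{hbT}\}$ (Proposition 4).

The analysis has three main ingredients.

First, binding capacity creates curvature. The long-run cost is strongly convex near its minimum even if the demand density has gaps (Proposition 1).

Second, the empirical model extrapolates. Its error in the logarithm of the stockout probability is a linear function of the stock level, up to a remainder that is small uniformly over all levels and utilizations (Proposition 2). A vanishing safety margin then controls the exponential cost of underestimating the target.

Third, any policy implicitly estimates the optimal base-stock level in every period, and its regret bounds the error of that estimate (Proposition 3). This gives a lower bound for arbitrary policies.

### 1.2. Relevant Literature

**Capacitated inventory systems.** Modified base-stock policies are optimal under fixed capacity (Federgruen and Zipkin 1986) and random capacity (Ciarallo et al. 1994). We use the shortfall representation of Tayur (1993) and Güllü (1998). With known distributions, Glasserman (1997) showed that the exponential tail of the shortfall governs the base-stock level at high service levels.

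**Learning for inventory systems.** The closest work is Chen et al. (2020). Their production cycles, which go back to Ciarallo et al. (1994), underlie our Proposition 3. Cheung and Simchi-Levi (2019) give offline sample bounds under known capacities. Chen, Jiang, Zhang and Zhou (2024) obtain square-root regret with lost sales, long lead times and uncertain supply.

Logarithmic regret for the newsvendor problem is known when enough demand mass is assumed near the optimum (Huh and Rusmevichientong 2009, Lyu et al. 2024, Chen and Ma 2024). We make no such assumption. Proposition 4 adapts the standard two-point construction (Besbes and Muharremoglu 2013, Zhang et al. 2020), and Lyu et al. (2024) also use the van Trees inequality for a logarithmic lower bound.

**Estimating rare events.** Plug-in estimation of waiting-time distributions and tail exponents is classical (Pitts 1994, Duffield et al. 1995). Huang et al. (2024) explain why light tails allow rare probabilities for sums to be estimated from modest samples. The extrapolation idea comes from this literature. Our contribution is its uniform finite-sample form and the resulting regret theory.

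### 1.3. Organization and Notation

Section 2 gives the model, section 3 studies the clairvoyant system, and section 4 presents the algorithm. Section 5 proves the regret bounds, and section 6 concludes. The proofs for section 3 are in the Appendix.

The positive constants $c,C,c_i,C_i,\delta_0$ and the constants in $O(\cdot)$ depend only on $\gamma$. The constant $C'$ may also depend on the algorithm's two parameters. Unindexed constants may change from line to line. We write $x\wedge y=\min\{x,y\}$ and $\mathbb E[Y;E]=\mathbb E[Y\mathbf 1_E]$.

## 2. Inventory Control with Unknown Demand and Capacity

In period $t$ the firm sees its net inventory $x_t$, with $x_1=0$, and orders $q_t\ge0$. It receives and observes $q_t\wedge U_t$, so its inventory becomes $y_t=x_t+q_t\wedge U_t$. It then observes the demand $D_t$, and $x_{t+1}=y_t-D_t$. The expected cost of the period is $g(y_t)$, where
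$$g(y)=\mathbb E\big[h(y-D)^++b(D-y)^+\big],\qquad b\ge h>0.$$
Put $\varepsilon=h/(h+b)=e^{-L}$. We omit linear production costs, which do not depend on the policy when terminal inventory is valued at cost.

A *relaxed policy* sees all past demands and capacities, sees $U_t$ before deciding, and may choose any $y_t\le x_t+U_t$. It can thus salvage without loss. Policies may randomize. Let $\mathrm{OPT}_T$ be the least expected $T$-period cost of a relaxed policy that knows both distributions. The regret of a policy is
$$\mathcal R_T=\mathbb E\sum_{t=1}^Tg(y_t)-\mathrm{OPT}_T .$$

**Assumption 1.** *For some $\gamma\in(0,1/4]$:*

(a) *The sequences $(D_t)$ and $(U_t)$ are i.i.d., independent of each other, and take values in $[0,1]$. Also $\delta>0$.*

(b) *Capacity binds: $\mathbb P(D-U\ge\gamma)\ge\gamma$.*

(c) *Demand has a density $f_D$, and $\int(f_D\wedge1)\ge\gamma$.*

The firm knows the common bound on demand and capacity, which we have scaled to one. Every instance that satisfies (a), has a demand density and has $\mathbb P(D>U)>0$ satisfies Assumption 1 for some $\gamma$. Capacity may be continuous, discrete or constant.

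Assumption 1 is in force everywhere except in Proposition 4. It implies $\gamma^3\le\sigma^2\le1$, so $\kappa$ has the order of $hL^2/\delta^3$.

## 3. The Clairvoyant System

### 3.1. Shortfall and the Optimal Base-Stock Level

The variables $X_t=D_{t-1}-U_t$, $t\ge2$, are i.i.d. copies of $X=D-U$. Every relaxed policy satisfies
$$y_t\le y_{t-1}-X_t.\tag{1}$$
Let $\bar y_t$ be the inventory when the firm always produces at full capacity, so that $y_t\le\bar y_t$. Its backlogging cost $B_T=b\sum_{t\le T}\mathbb E(D_t-\bar y_t)^+$ is unavoidable.

The *shortfall* below a fixed base-stock level follows the recursion $w\mapsto(w+X)^+$. Its stationary law is that of $W=\sup_{i\ge0}S_i$, where $S_i$ is a random walk with step $X$. If $w_i$ starts at zero and $W_i$ starts in stationarity, with the same steps, then
$$W_i=\max\{w_i,\;W_0+S_i\}.\tag{2}$$
In sums such as $W+S_i+D$ below, the terms are independent.

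Let $Z=W+D$. The long-run cost of level $s$ is $J(s)=J_h(s)+J_b(s)$, where $J_h(s)=h\mathbb E(s-Z)^+$ and $J_b(s)=b\mathbb E(Z-s)^+$. Define
$$H(s)=-\ln\mathbb P(Z>s),\qquad \zeta(s)=H(s)-L .$$
Then $J'(s)=h(1-e^{-\zeta(s)})$, so the optimal level $s^*$ solves $H(s^*)=L$. Write $J^*=J(s^*)$. Finally, let $M(\lambda)=\mathbb Ee^{\lambda X}$, and let $\theta$ be the positive root of $M(\theta)=1$.

**Lemma 1.** *Under Assumption 1(a)–(b) alone, the following hold for $s\ge0$ and $i\ge0$.*

(i) *$c\delta\le\theta\le C\delta$ and $M'(\theta)\ge c\delta$. Moreover, $\theta=2\delta\sigma^{-2}(1+O(\delta))$ and $M'(\theta)=\delta(1+O(\delta))$.*

(ii) *$e^{-\theta(s+1)}\le\mathbb P(W>s)\le e^{-\theta s}$ and $|H(s)-\theta s|\le\theta$.*

(iii) *$\mathbb P(W+S_i>0)\le2e^{-c\delta^2i}$ and $\mathbb E(W+S_i)^+\le C\delta^{-1}e^{-c\delta^2i}$.*

(iv) *$J_b(s)\le Ch\delta^{-1}e^{-\zeta(s)}$, and*
$$\Gamma(s):=b\sum_{i\ge0}\mathbb E(W+S_i+D-s)^+\le C\kappa\,(1+e^{-\zeta(s)}).$$

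In particular, $|s^*-L/\theta|\le1$ and $J^*\le ChL/\delta$. By (2), a shortfall process started at zero satisfies
$$\begin{aligned}nJ_h(s)&\le\sum_{i<n}h\,\mathbb E(s-w_i-D)^+\le nJ_h(s)+C\kappa,\\ nJ_b(s)-\Gamma(s)&\le\sum_{i<n}b\,\mathbb E(w_i+D-s)^+\le nJ_b(s).\end{aligned}\tag{3}$$

### 3.2. Curvature and Extrapolation

**Proposition 1.** (a) *For $s\ge0$ and $\zeta=\zeta(s)$, we have $\theta|s-s^*|\le C|\zeta|$ and*
$$J(s)-J^*\le Ch\delta^{-1}(\zeta^2\wedge|\zeta|)(1+e^{-\zeta}).\tag{4}$$

(b) *If $\delta\le\delta_0$, then for almost every $s\ge s^*/2$ the density of $W$ is at least $(1-C\delta)\theta e^{-\theta s}$, and $H'(s)\ge(1-C\delta)\theta$. If also $f_D\le1/\gamma$, then $H'(s)\le(1+C\delta)\theta$ there.*

Now consider any second pair of distributions on $[0,1]$, possibly discrete, and mark its quantities with hats. Let
$$\Delta=\|\hat F_D-F_D\|_\infty+\|\hat F_U-F_U\|_\infty .$$
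Note that $|\hat\delta-\delta|\le\Delta$.

**Proposition 2.** *Let $c_0=\gamma/2$. If $\Delta\le c_0\delta$, then $|\hat\theta-\theta|\le C\Delta$ and*
$$\sup_{s\ge0}\big|\hat H(s)-H(s)-(\hat\theta-\theta)s\big|\le C\Delta .$$

The constant does not deteriorate as $s\to\infty$ or $\delta\to0$. To first order, only the single number $\theta$ has to be learned.

### 3.3. The Cost of an Arbitrary Policy

Define
$$\beta(z,w)=(h+b)\int_{s^*}^z(z-u)f_D(u-w)\,du\;\ge0 .$$

**Proposition 3.** (a) *The base-stock policy with level $s^*$ has expected cost at most $B_T+TJ^*+C\kappa$.*

(b) *Let $t_0\ge C_0L/\delta^2$ be an integer, and let $w_t$ be the shortfall process with $w_{t_0}=0$. For any relaxed policy, put $z_t=(y_t+w_t)^+$. Then*
$$\mathbb E\sum_{t=1}^Tg(y_t)\ge B_T+(T-t_0)J^*-C\kappa+\sum_{t=t_0}^T\mathbb E\beta(z_t,w_t).$$

Taking the smallest admissible $t_0$ gives
$$|\mathrm{OPT}_T-B_T-TJ^*|\le C\kappa.\tag{5}$$
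Our benchmark thus differs by at most $C\kappa$ from the cost of the stationary optimal policy, which is the benchmark of Chen et al. (2020).

## 4. A Nonparametric Learning Algorithm

Call a period *revealing* if the order equals one. Capacity is fully observed in such a period. The algorithm has parameters $\eta\in(0,1]$ and $K>0$.

**The Tail Extrapolation Algorithm (TE)**

**Step 0 (Epochs).** Set $\tau_1=1$ and $\tau_{j+1}=\lceil(1+\eta)\tau_j\rceil$. Epoch $j$ consists of periods $\tau_j,\dots,\tau_{j+1}-1$.

**Step 1 (Estimation).** At the start of epoch $j$, let $N$ be the number of revealing periods so far. Let $\hat F_D$ and $\hat F_U$ be the empirical distributions from those periods, and let $\hat\delta$ be the difference of their means, capacity minus demand.

**Step 2 (Target).** If $N=0$, $\hat\delta\le0$ or $N\hat\delta^2<KL$, set $s_j=\infty$. Otherwise set
$$a_j=\frac{KL^2}{N\hat\delta^2},\qquad s_j=\min\{s\ge0:\hat H(s)\ge L+a_j\}.$$

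**Step 3 (Production).** Throughout epoch $j$, order $q_t=(s_j-x_t)^+\wedge1$.

TE runs at full capacity while the evidence for spare capacity is weak. Otherwise it uses the base-stock level of the empirical model, with the stockout probability reduced from $\varepsilon$ to $\varepsilon e^{-a_j}$. It does not need to know $T$, $\delta$ or a bound on $s^*$.

## 5. Performance Analysis

**Theorem 1.** *Suppose Assumption 1 holds and $b\ge h$.*

(a) *There is $K_0=K_0(\gamma)$ such that, for $K\ge K_0$ and all $T\ge2$, TE has*
$$\mathcal R_T\le C'\,\frac{hL^2}{\delta^3}\ln T .$$

(b) *For every $K>0$, TE has*
$$\mathcal R_T\le\big((1+\eta)(1+C\delta)\kappa+o(1)\big)\ln T\qquad\text{as }T\to\infty .$$
*For fixed $\gamma,h,b,\eta,K$, the $o(1)$ is uniform over instances with $\delta$ bounded away from zero.*

Given an instance $\mathbb P$, let $\mathbb P_\nu$ be the instance whose one-period law has density proportional to $e^{-\nu(D-U)}$ with respect to $\mathbb P$. Demand and capacity remain independent under $\mathbb P_\nu$.

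**Theorem 2.** *Suppose Assumption 1 holds, $b\ge h$, $\delta\le\delta_0$, and $f_D$ has total variation at most $1/\gamma$ on $\mathbb R$. For every $T\ge2$ and every relaxed policy that does not know $\nu$,*
$$\sup_{|\nu|\le\delta^3/(L+\ln T)}\mathcal R_T(\mathbb P_\nu)\ge(1-C\delta)\,\kappa\Big(\ln T-2\ln\frac{L+\ln T}{\delta^3}-C\Big).$$

Since $\eta$ is arbitrary, the two theorems identify the local minimax coefficient of $\ln T$ as $(1+O(\delta))\kappa$ at every instance covered by Theorem 2.

**Corollary 1.** *Fix $\gamma$, and let $b\ge h$, $\delta\le\delta_0$ and $T\ge(L/\delta)^8$. Over the instances that satisfy Assumption 1 and have $\mathbb EU-\mathbb ED\ge\delta$, the minimax regret lies between $c\,hL^2\delta^{-3}\ln T$ and $C\,hL^2\delta^{-3}\ln T$.*

*Proof.* The upper bound is Theorem 1(a) with $\eta=1$ and $K=K_0$. For the lower bound, let $D$ be uniform on $[0,1]$, and let $U$ have density $1+24\delta(u-\frac12)$. The slack is $2\delta$, and $\mathbb P(D-U\ge\frac14)\to\frac9{32}$ as $\delta\to0$. After reducing $\delta_0$, the tilted instances in Theorem 2 belong to the class, and the last factor in that theorem is at least $\frac15\ln T$. ∎

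**Proposition 4.** *If Assumption 1(b) is dropped, every relaxed policy has regret at least $c\min\{hT,\sqrt{hbT}\}$ on some instance with $\delta\ge1/8$.*

*Proof.* Let $U$ be uniform on $[\frac34,1]$. Let $D$ be uniform on $[\frac12,\frac34]$ with probability $\varepsilon(1\pm\rho)$, and uniform on $[0,\frac14]$ otherwise. Capacity never binds, so $\mathrm{OPT}_T=T\min g$.

The slope of $g$ on $[\frac14,\frac12]$ is $\mp h\rho$. Hence a period with $y_t$ on the wrong side of $\frac38$ adds at least $h\rho/8$ to the regret. The two demand laws have Kullback–Leibler divergence at most $C\varepsilon\rho^2$. For $\rho=c\min\{1,(\varepsilon T)^{-1/2}\}$, Pinsker's inequality bounds the total variation distance between the two histories by $\frac12$. The two regrets therefore sum to at least $h\rho T/16$. ∎

### 5.1. Building Blocks for the Proof of Theorem 1

Fix an update time $t=\tau_j$. Let $N$ and $\Delta$ refer to the sample used at that time.

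**Lemma 2.** *There is $c_1>0$ such that, for all $u\ge0$,*
$$\mathbb P(N<c_1t)\le C'e^{-ct},\qquad \mathbb P(N\ge c_1t,\ \Delta>u)\le Ce^{-ctu^2}.$$

*Proof.* Call period $r$ *active* if $x_r$ is at most the current target. Production occurs only in active periods and is at most one per period. If some period $r\in[t/2,t)$ is inactive, then $x_r>0$, so cumulative production exceeds cumulative demand at that point. The number of active periods before $t$ is therefore at least $\min\{t/2-1,\sum_{r<t/2}D_r\}$. Since $\mathbb ED\ge\gamma^2$, this is at least $ct$ except with probability $Ce^{-ct}$.

Let $l=\lceil1/\gamma\rceil$. Call $r$ *tight* if $X_{r+1},\dots,X_{r+l}$ are all at least $\gamma$. This event has probability at least $\gamma^l$ and is independent of the history before period $r$. If $r$ is active and tight, and the target does not change in $(r,r+l]$, then period $r+l$ is revealing by (1).

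Apply Azuma's inequality to the number of active tight periods in each residue class modulo $l+1$. Discard the at most $C'\ln(2t)$ periods that lie within $l$ of an update. This proves the first bound.

Whether a period is revealing is decided before its demand and capacity are drawn. The successive revealed pairs thus form an i.i.d. sequence. The distance $\Delta_n$ for its first $n$ terms is a reverse submartingale. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\mathbb P(\Delta_n>u)\le4e^{-nu^2/2}$. Doob's inequality, applied to $\exp(n_0\Delta_n^2/4)$, then gives $\mathbb P(\sup_{n\ge n_0}\Delta_n>u)\le Ce^{-n_0u^2/4}$. Take $n_0=\lceil c_1t\rceil$. ∎

Write $\zeta_j=\zeta(s_j)$, with $\zeta_j=\infty$ when $s_j=\infty$. Always $\zeta_j\ge-L$.

Suppose that $s_j<\infty$ and $\Delta\le c_0\delta$. Then $a_j\le L$, so Lemma 1 for the empirical model gives $s_j\le CL/\delta$. Proposition 2 and the continuity of $H$ give
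$$\zeta_j=a_j-(\hat\theta-\theta)s_j+O(\Delta),\qquad\text{and hence}\qquad|\zeta_j-a_j|\le CL\Delta/\delta.\tag{6}$$

**Lemma 3.** *If $K\ge K_0(\gamma)$, then $\mathbb Ee^{-2\zeta_j}\le C'$ for every $j$.*

*Proof.* Only the event $s_j<\infty$ contributes, and on it $KL\le N\hat\delta^2$. There are three cases.

1. If $N<c_1t$, we use $t\ge N\ge KL$. The contribution is at most $C'e^{2L-cKL}$.
2. If $N\ge c_1t$ and $\Delta>c_0\delta$, then $\hat\delta\le C\Delta$, so $t\Delta^2\ge cKL$. The contribution is at most $Ce^{2L-cKL}$.
3. If $N\ge c_1t$ and $\Delta\le c_0\delta$, then $a_j\ge KL^2/(4\delta^2t)$. By (6) and the sub-Gaussian bound in Lemma 2, the contribution is at most $C\exp\{(C-K/2)L^2/(\delta^2t)\}$.

The constants in the exponents depend only on $\gamma$, so a large $K_0(\gamma)$ bounds all three contributions. ∎

Let $T_1=\lceil4KL/(c_1\delta^2)\rceil$. Call epoch $j$ *good* if $\tau_j\ge T_1$, $N\ge c_1\tau_j$ and $\Delta\le c_0\delta$. This event is determined at the start of the epoch. In a good epoch, $s_j$ is finite and (6) holds. By Lemma 2,
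$$\mathbb P(\text{epoch $j$ is not good})\le C'e^{-c\delta^2\tau_j}\qquad\text{for }\tau_j\ge T_1.\tag{7}$$

### 5.2. Proof of Theorem 1(a)

Let $n_j\le\tau_j$ be the number of periods of epoch $j$ up to time $T$. There are at most $C'\ln T$ epochs. We charge $n_jJ^*+C'\kappa$ to each epoch, and $B_T$ once.

**Backlogging cost.** At the start of epoch $j$, draw an independent copy of $W$. Let $W^j_r$ be the shortfall process that starts from it and is driven by the actual steps $X_r$. Define $y^j_r=s_j-W^j_r$ during epoch $j$, and $y^j_r=y^j_{r-1}-X_r$ afterwards.

In epoch $j$, TE satisfies $y_r\ge\min\{s_j,y_{r-1}-X_r\}$. Induction on $r$ gives
$$y_r\ge\min\Big\{\bar y_r,\ \min_{j:\tau_j\le r}y_r^j\Big\}.$$
The backlog under a minimum of paths is at most the sum of their backlogs. Also, $W^j$ is independent of $s_j$. The expected backlogging cost of TE is therefore at most
$$B_T+\sum_j\mathbb E\big[n_jJ_b(s_j)+\Gamma(s_j)\big],$$
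where infinite targets contribute zero.

Lemmas 1(iv) and 3 give $\mathbb E\Gamma(s_j)\le C'\kappa$. With the Cauchy–Schwarz inequality, they also give
$$n_j\mathbb E[J_b(s_j);\text{not good}]\le C'h\delta^{-1}\tau_j\,\mathbb P(\text{not good})^{1/2}\le C'\kappa .$$
The last step uses either $\tau_j<T_1$ or (7).

**Holding cost.** Let $\Phi_t=\max_{r\le t}\bar y_r^+$. Doob's inequality gives $\|\Phi_t\|_4\le C(\delta t+\sqrt t)$. An epoch that is not good has holding cost at most $h\tau_j\Phi_{2\tau_j}$. Its expected contribution is at most $C'\kappa$, again by $\tau_j<T_1$ or (7).

Let $Y=\sup_ry_r^+$. Production never raises inventory above the target, so
$$Y\le\Phi_{2T_1}+CL/\delta+\sum_{j:\tau_j\ge T_1}\Phi_{2\tau_j}\mathbf 1\{\text{epoch $j$ is not good}\}.$$
By (7), $\|Y\|_2\le C'L/\delta$.

A good epoch may begin with inventory $x>s_j$. By Wald's identity, demand removes the excess in expected time at most $C(x+1)$. The expected holding cost during this time is at most $Ch\,\mathbb E(Y+1)^2\le C'\kappa$.

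From the first active period of the epoch onward, $y_r\le s_j-w_r$, where $w$ starts at zero in that period. By the strong Markov property and (3), the remaining holding cost has conditional expectation at most $n_jJ_h(s_j)+C\kappa$.

**Estimation error.** We have shown that
$$\mathbb E\sum_{t\le T}g(y_t)\le B_T+TJ^*+\sum_jn_j\mathbb E[J(s_j)-J^*;\text{good}]+C'\kappa\ln T.$$
In a good epoch, (6) gives
$$\zeta_j^2\wedge|\zeta_j|\le2a_j+C(L\Delta/\delta)^2,\qquad a_j\le C'L^2/(\delta^2\tau_j).$$
Combining (4), the Cauchy–Schwarz inequality and Lemmas 2 and 3, we obtain
$$\mathbb E[J(s_j)-J^*;\text{good}]\le C'\,\frac h\delta\cdot\frac{L^2}{\delta^2\tau_j}\le\frac{C'\kappa}{\tau_j}.$$
Summing over epochs and applying (5) completes the proof. ∎

### 5.3. Proof of Theorem 1(b)

Here $A$ denotes constants that depend on $\gamma,h,b,\eta,K$ and on a positive lower bound for $\delta$. All limits are uniform given these quantities. Let $w_r$ be the shortfall process with $w_1=0$. By (3) and (5),
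$$\mathcal R_T\le\sum_{r\le T}\mathbb E[g(y_r)-g(s^*-w_r)]+A.\tag{8}$$

**Changes of target are negligible.** Fix $t=\tau_j$ and let $m=\lceil\ln^2t\rceil$. Define two events.

- $E_j$: every epoch $i$ with $\sqrt t\le\tau_i\le t$ is good and has $|s_i-s^*|\le t^{-1/6}$.
- $E_j'$: $W^j_t\le m$, and every block of $m$ consecutive periods in $[2,2t]$ has $\sum X_r\le-\delta m/2$ and $\sum D_r\ge\gamma^2m/2$.

Both fail with probability smaller than any power of $1/t$. This follows from Lemma 2, (6), Proposition 1(a), Lemma 1(ii) and Hoeffding's inequality. An epoch costs at most $At^2$, so the failure events contribute at most $A$ in total.

Work on $E_j\cap E_j'$, up to the end of epoch $j$. Then $w_r\le m$, and $w$ visits zero in every stretch of $Am$ periods.

We claim that if the targets stay in $[s',s'']\subset[0,A]$ from period $r_1$ on, then $y_r+w_r\in[s',s'']$ after $A(|y_{r_1-1}|+m)$ further periods.

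For the upper bound, demand first brings inventory down to $s''$, and inventory never exceeds $s''$ again. So $y_r+w_r\le s''$ at each later zero of $w$. By (1), this sum cannot increase while $w_r>0$.

For the lower bound, let $I_r=w_r-w_{r-1}-X_r\ge0$. Then
$$y_r+w_r\ge\min\{s',\ y_{r-1}+w_{r-1}+I_r\},$$
and $\sum I_r\ge\delta n/2-3m$ over any $n$ consecutive periods. This proves the claim.

Apply the claim from the first update at or after $\sqrt t$. For large $t$, it gives $|y_r+w_r-s^*|\le t^{-1/6}$ from period $t-1$ to the end of epoch $j$. Apply it again from period $t$. It gives $y_r=s_j-w_r$ for $r\ge t+Am$, and by then $w_r=W_r^j$ as well.

Consequently,
$$g(y_r)-g(s^*-w_r)\qquad\text{and}\qquad g(s_j-W_r^j)-g(s^*-W_r^j)$$
agree in all but $Am$ periods of the epoch. Each is at most $bt^{-1/6}$ in absolute value. The second has conditional mean $J(s_j)-J^*$. These errors are summable over epochs, so (8) becomes
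$$\mathcal R_T\le\sum_jn_j\mathbb E[J(s_j)-J^*;E_j]+A.\tag{9}$$

**The estimation error.** We show that
$$\limsup_{j\to\infty}\ \tau_j\,\mathbb E[J(s_j)-J^*;E_j]\le(1+C\delta)\kappa.\tag{10}$$
Restrict to $\Delta\le t^{-1/3}$, which changes the left side by $o(1)$ and makes $\zeta_j=o(1)$ by (6). For $\delta>\delta_0$, inequality (10) follows from (4), (6) and Lemma 2 by taking $C$ large. So let $\delta\le\delta_0$.

By the preceding argument, with probability tending to one, all but $o(t)$ periods $r<t$ with $w_{r-1}\ge1$ are revealing. By (2) and Lemma 1(iii), the indicators of $w_r\ge1$ have exponentially decaying covariances. Their means tend to $\mathbb P(W\ge1)\ge1-2\theta$. Chebyshev's inequality gives $N\ge(1-C\delta)t$ with probability tending to one. By Lemma 2, the exceptional event contributes $o(1)$ to $t\,\mathbb E[\Delta^2;E_j]$.

Expanding $\hat M(\hat\theta)=1$ around $\theta$ gives
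$$M'(\theta)(\theta-\hat\theta)=\frac1N\sum_{r<t,\ r\text{ revealing}}\xi_r+O(\Delta^2),\qquad \xi_r=\frac{e^{\theta D_r}}{\mathbb Ee^{\theta D}}+\frac{e^{-\theta U_r}}{\mathbb Ee^{-\theta U}}-2 .$$
The sum is a martingale, with second moment at most $t\operatorname{Var}\xi=t\theta^2\sigma^2(1+O(\delta))$. On $E_j$ we have $s_j=s^*+o(1)$, and $s^*=(L/\theta)(1+O(\delta))$. Hence (6) and Lemma 1(i) give
$$\limsup\ \big(t\,\mathbb E[\zeta_j^2;E_j]\big)^{1/2}\le(1+C\delta)\frac{L\sigma}\delta+C\le(1+C\delta)\frac{L\sigma}{\delta}.$$
By Proposition 1(b), $J(s_j)-J^*\le(1+C\delta+o(1))\,h\zeta_j^2/(2\theta)$. Since $hL^2\sigma^2/(2\theta\delta^2)=(1+O(\delta))\kappa$, this proves (10).

Finally, $\sum_jn_j/\tau_j\le\frac{\eta}{\ln(1+\eta)}\ln T+A\le(1+\eta)\ln T+A$. Substituting in (9) completes the proof. ∎

### 5.4. Proof of Theorem 2

Set $m=\lceil C_1(L+\ln T)/\delta^2\rceil$ and $\rho=\delta/m$, where $C_1$ is large. We may assume $T\ge2m$, since otherwise the asserted bound is negative. For $|\nu|\le\rho$, the instance $\mathbb P_\nu$ satisfies Assumption 1 with $\gamma/2$. Its slack is $\delta+O(\rho)$, and its demand density is at most $2/\gamma$.

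Apply both parts of Proposition 3 with a common $t_0=\lceil CL/\delta^2\rceil\le m$. This gives
$$\mathcal R_T(\mathbb P_\nu)\ge\sum_{t=2m}^T\mathbb E_\nu\beta_\nu(z_t,w_t)-C\kappa.\tag{11}$$
The statistic $z_t$ is computed from the observations without knowledge of $\nu$. We treat it as an estimator of $s^*_\nu$.

**Sensitivity of the optimum.** The exponent $\theta_\nu$ solves $M(\theta_\nu-\nu)=M(-\nu)$. By Lemma 1(i),
$$\frac{d\theta_\nu}{d\nu}=1-\frac{M'(-\nu)}{M'(\theta_\nu-\nu)}=2+O(\delta).$$
Proposition 2 then gives $H_{\nu'}(s^*_\nu)-L=(\nu'-\nu)(2L/\theta)(1+O(\delta))$. By Proposition 1(b), $s^*_\nu$ is Lipschitz in $\nu$, with
$$\frac{ds^*_\nu}{d\nu}=-\frac{2L}{\theta^2}(1+O(\delta))\quad\text{almost everywhere}.\tag{12}$$
Thus all the $s^*_\nu$ lie in $[s^*-\alpha,s^*+\alpha]$, where $\alpha=C\delta$. Let $\bar z_t$ be the projection of $z_t$ onto this interval. Projection can only decrease $\beta_\nu$, and $\beta_\nu(\bar z_t,\cdot)\le h+b$.

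**Separating the shortfall from the old data.** Let $w_t'$ be the shortfall process restarted at zero in period $t-m$. By (2) and Lemma 1(iii), a large $C_1$ ensures $\mathbb P_\nu(w_t\ne w'_t)\le\varepsilon/T^2$. Replacing $w_t$ by $w'_t$ thus loses at most $h/T^2$ per period.

Put $f_-(u)=\inf_{|v-u|\le\alpha}f_D(v)$. Then
$$\beta_\nu(\bar z_t,w'_t)\ge\tfrac12(h+b)\,e^{-2\rho}f_-(s^*-w_t')\,(\bar z_t-s^*_\nu)^2.\tag{13}$$
The variation bound on $f_D$ gives $\int f_-\ge1-C\delta$. The law of $w'_t$ is within $\varepsilon/T^2\le\varepsilon\delta^2$ of that of $W$ in total variation. Proposition 1(b) therefore gives
$$\mathbb E_0f_-(s^*-w'_t)\ge(1-C\delta)\theta\varepsilon.\tag{14}$$

The weight $f_-(s^*-w'_t)$ depends only on the *recent data*, from periods $t-m,\dots,t$. Replacing their law under $\mathbb P_\nu$ by their law under $\mathbb P_0$ costs at most a factor $e^{-2\rho(m+1)}=1-O(\delta)$. After this replacement, the recent data carry no information about $\nu$.

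**The information bound.** Give $\nu$ the prior density $\rho^{-1}\cos^2(\pi\nu/2\rho)$ on $[-\rho,\rho]$. The van Trees inequality (Gill and Levit 1995) states that every estimator $\hat\phi$ of a Lipschitz function $\phi(\nu)$ from $n$ i.i.d. observations, each with Fisher information $I(\nu)$, satisfies
$$\mathbb E(\hat\phi-\phi(\nu))^2\ge\frac{(\mathbb E\phi'(\nu))^2}{n\,\mathbb EI(\nu)+\pi^2/\rho^2}.$$
Here $I(\nu)=\operatorname{Var}_\nu X=\sigma^2(1+O(\delta))$.

Apply this inequality to the periods before $t-m$, conditionally on the recent data and on the policy's random seed. By (12)–(14), the prior average of the $t$-th term in (11) is at least
$$(1-C\delta)\,\frac{h\theta}2\cdot\frac{4L^2/\theta^4}{\sigma^2t+\pi^2/\rho^2}-\frac h{T^2}\ \ge\ \frac{(1-C\delta)\kappa}{t+C/\rho^2}-\frac h{T^2}.$$
The sum over $2m\le t\le T$ is at least $(1-C\delta)\kappa\,(\ln T-2\ln(1/\rho)-C)-h$. Since $1/\rho\le C(L+\ln T)/\delta^3$ and $h\le C\kappa$, the theorem follows. ∎

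## 6. Concluding Remarks

For bounded i.i.d. backlogging systems with continuous demand and binding capacity, the cost of learning is logarithmic in the horizon and squared-logarithmic in the backlogging cost. The expensive parameter is utilization. In the regime of Theorem 2, halving the spare capacity multiplies the leading regret term by about eight, and doubling the total variance multiplies it by about four. Demand variance and capacity variance enter symmetrically, although only capacity is censored.

Our constants grow very quickly as $\gamma\to0$. Proposition 4 indicates that some deterioration is unavoidable, but we have not determined the right dependence. The extrapolation argument uses bounded support, and we make no claim for heavy-tailed demand. It remains open whether the same law holds under lost sales, or for several products that share a capacity.

## Appendix: Proofs for Section 3

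We use standard facts on ladder heights, exponential tilting and stationary renewal processes (Asmussen 2003, Chapters V, VIII and XIII). Under $\mathbb P_\theta$ in this appendix, the step has law $e^{\theta x}\mathbb P(X\in dx)$.

**Proof of Lemma 1.** (i) Let $\chi(\lambda)=(M(\lambda)-1)/\lambda$. Then $\chi(0)=-\delta$, and for $\lambda\ge0$,
$$\chi'(\lambda)=\mathbb E\Big[X^2\int_0^1ue^{\lambda uX}du\Big]\ge\gamma^3/2 .$$
Also $\chi'(\lambda)=\mathbb EX^2/2+O(\lambda)$ for $0\le\lambda\le C$, and $M'(\theta)=\theta\chi'(\theta)$. This gives (i). It also gives $M(\lambda)\le1-c\lambda(\theta-\lambda)$ on $[0,\theta]$.

(ii) We have $\mathbb P(W>s)=e^{-\theta s}\,\mathbb E_\theta e^{-\theta O_s}$, where $O_s\in(0,1]$ is the overshoot of the walk over $s$. The bound on $H$ follows from $W\le Z\le W+1$.

(iii) By (ii), $\mathbb Ee^{\lambda W}\le\theta/(\theta-\lambda)$ for $0\le\lambda<\theta$. Apply Markov's inequality and $z^+\le e^{\lambda z}/\lambda$ with $\lambda=\theta/2$.

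(iv) Integrating the tail in (ii) bounds $J_b$. Taking $\lambda=\theta-\theta/(2+\theta s)$ in the argument for (iii) gives
$$\Gamma(s)\le Cb\,\theta^{-3}(2+\theta s)^2e^{-\theta s}.$$
Now use $|\theta s-L-\zeta(s)|\le\theta$ and $be^{-L}\le h$. ∎

Let $G$ be the defective law of the first strict ascending ladder height. Then $G_\theta(dx)=e^{\theta x}G(dx)$ is a probability law on $(0,1]$ with $G_\theta([\gamma,1])\ge\gamma$. Let $\mu\in[\gamma^2,1]$ be its mean.

The renewal measure $V=\sum_{n\ge0}G_\theta^{*n}$ gives mass at most $C$ to each unit interval. It has a unit atom at zero and a density $v$ on $(0,\infty)$. The Pollaczek–Khinchine formula reads
$$\mathbb P(W\in ds)=p_0e^{-\theta s}V(ds),\qquad p_0=\int(1-e^{-\theta x})G_\theta(dx).\tag{15}$$
Thus $c\theta\le p_0\le\theta$ and $p_0=\theta\mu(1+O(\theta))$.

**Lemma 4.** *For almost every $s>0$,*
$$v(s)\ge c,\qquad v(s)\ge\frac{1-Ce^{-cs}}\mu,\qquad\int_s^{s+1}\Big|v-\frac1\mu\Big|\le Ce^{-cs}.$$
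*The function $k(s)=e^{\theta s}\mathbb P(W>s)$ has total variation at most $C\delta$ on $[-1,\infty)$.*

*Proof. Step 1: a smooth component.* By Assumption 1(c), the density of $X$ dominates $\gamma p$ for some probability density $p\le1/\gamma$ on $[-1,1]$. Its characteristic function $\varphi$ satisfies
$$\int|\varphi|^2\le2\pi/\gamma,\qquad|\varphi(\omega)|\le1-c(\omega^2\wedge1).$$
To see the second bound, write $1-|\varphi(\omega)|^2=\mathbb E[1-\cos\omega Y]$, where $Y$ has density at most $1/\gamma$ on $[-2,2]$. For small $c$, the distance from $\omega Y$ to $2\pi\mathbb Z$ exceeds $c(|\omega|\wedge1)$ with probability at least $\frac12$.

These two bounds make the Fourier proof of the local central limit theorem uniform over such $p$. Hence there is $n=n(\gamma)$ such that $p^{*n}\ge c$ on a closed unit interval $I\subset[-n,n]$.

*Step 2: small ladder heights.* Since $\mathbb EX^-\ge\mathbb EX^+\ge\gamma^2$, we have $\mathbb P(X\le-\gamma^2/2)\ge\gamma^2/2$. With probability at least $c$, the walk therefore begins by descending to some $y\in[-C,-n-1]$ in a fixed number of steps. Let it then take $n$ steps from $p$. It stays negative and ends with density at least $c$ on $y+I$.

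Now use only steps in $[\gamma,1]$, with partial sums $A_i$. For each $x\in(0,\gamma)$, some $i\le C$ has $x-A_i\in y+I$, because these steps cannot jump over a closed unit interval. A path that reaches $x$ in this way was never positive before. Thus $G$ has density at least $c$ on $(0,\gamma)$.

For $l=\lceil1/\gamma\rceil+1$, the measure $G_\theta+G_\theta^{*l}$ therefore has density at least $c$ on $(0,1]$. We have $2V\ge V*(G_\theta+G_\theta^{*l})$, and $V([s-1,s))\ge1$ for $s>0$. Hence $v\ge c$.

*Step 3: convergence.* Let $\pi_s$ be the law of $O_s$ under $\mathbb P_\theta$. The overshoot is a Markov process with invariant law $\pi_\infty(dx)=G_\theta((x,1])\,dx/\mu$. Since $v\ge c$, conditioning on the last renewal before $s$ gives $\pi_s\ge c\pi_\infty$ for $s\ge1$. From any initial state, the law after time 2 thus dominates $c\pi_\infty$. Iterating gives
$$\pi_s\ge(1-Ce^{-cs})\pi_\infty .$$
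The renewal measure beyond $s$, shifted to the origin, is $\pi_s*V$. Also $\pi_\infty*V$ is Lebesgue measure divided by $\mu$. This proves the other two bounds on $v$.

*Step 4: variation of $k$.* For $s\ge0$, $k(s)=\int e^{-\theta x}\pi_s(dx)$. It is therefore within $Ce^{-cs}$ of $k_\infty=p_0/(\theta\mu)$. On $(0,\infty)$, (15) gives
$$k'=\theta(k-k_\infty)-p_0(v-1/\mu),$$
so $\int_0^\infty|k'|\le C\theta$. The jump at zero has size $p_0$, and $k(s)=e^{\theta s}$ on $[-1,0)$. ∎

**Proof of Proposition 1.** By (15) and Lemma 4, the density of $Z$ at $s$ is at least $c\theta e^{-\theta s}\,\mathbb P(D<s)$. Also $\mathbb P(D<s)\ge1-e^{-H(s)}$. Since $L\ge\ln2$, it follows that $H'\ge c\theta$ wherever $\zeta\ge-\frac12$. This gives $\theta|s-s^*|\le C|\zeta|$ in that range. For $\zeta<-\frac12$, Lemma 1(ii) gives $\theta|s-s^*|\le|\zeta|+2\theta\le C|\zeta|$.

Inequality (4) follows from $J(s)-J^*\le|s-s^*|\,|J'(s)|$ and $|1-e^{-\zeta}|\le(|\zeta|\wedge1)(1+e^{-\zeta})$.

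For (b), small $\delta$ and $s\ge s^*/2$ imply $s\ge c/\delta$, so $e^{-cs}\le C\delta$. The lower bounds follow from (15), the second bound in Lemma 4, and Lemma 1(ii). For the upper bound, the density of $Z$ at $s>1$ equals $p_0\int f_D(s-w)e^{-\theta w}v(w)\,dw$. Apply $f_D\le1/\gamma$ and the third bound in Lemma 4. ∎

**Proof of Proposition 2.** The two laws of $X$ are within $\Delta$ in Kolmogorov distance. The second model therefore satisfies Assumption 1(a)–(b) with $\gamma/2$ and $\hat\delta\ge\delta/2$. Integration by parts gives $|\hat\chi-\chi|\le C\Delta$ on $[0,C]$, so $|\hat\theta-\theta|\le C\Delta$. The two tilted laws are then within $C\Delta$ in Kolmogorov distance.

Let $\tilde{\mathbb E}$ denote expectation under the tilted law of the second model. For $s\ge0$,
$$k(s)=\mathbb E_\theta k(s-X),\qquad\hat k(s)=\tilde{\mathbb E}\hat k(s-X).$$
By integration by parts, the defect $d(s)=\tilde{\mathbb E}k(s-X)-k(s)$ satisfies
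$$|d(s)|\le C\Delta\,|dk|([s-1,s+1]),$$
where $|dk|$ is the variation measure of $k$ on $[-1,\infty)$.

Let $n_s$ be the first time the walk exceeds $s$. It has finite mean under $\tilde{\mathbb E}$, so optional stopping gives
$$\hat k(s)-k(s)=\tilde{\mathbb E}\big[(\hat k-k)(s-S_{n_s})\big]+\tilde{\mathbb E}\sum_{n<n_s}d(s-S_n).\tag{16}$$
The first term is at most $|\hat\theta-\theta|$ in absolute value, because $s-S_{n_s}\in[-1,0)$.

For the second term, the tilted walk has drift at least $c\delta$ and steps at most one. By Wald's identity, its first strict ascending ladder epoch has mean at most $C/\delta$. By ladder duality, it stays strictly above its starting point forever with probability at least $c\delta$.

From any point of an interval of length 2, the walk moves above that interval in $\lceil3/\gamma\rceil$ steps with probability at least $c$. Its expected number of visits to the interval is therefore at most $C/\delta$. By Fubini's theorem and Lemma 4, the second term of (16) is bounded in absolute value by
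$$C\Delta\cdot\frac C\delta\cdot|dk|([-1,\infty))\le C\Delta .$$
Thus $|\hat k-k|\le C\Delta$ on $[-1,\infty)$.

Finally, $e^{\theta s-H(s)}=\mathbb E[e^{\theta D}k(s-D)]$, and the integrand has variation at most $C$ as a function of $D$. This expression and its hatted version differ by at most $C\Delta$, and both are at least $c$. Taking logarithms completes the proof. ∎

**Proof of Proposition 3.** (a) The base-stock policy has $y_t=\min\{\bar y_t,s^*-w_t\}$ with $w_1=0$. Bound its backlog by the sum of the two backlogs, bound its stock by that of the second path, and use (3).

(b) The claim is immediate if $T<t_0$. Otherwise, the periods before $t_0$ cost at least $B_{t_0-1}$. By Lemma 1(iii), for $C_0$ large,
$$B_T-B_{t_0-1}\le Cb\,\delta^{-3}e^{-c\delta^2t_0}\le C\kappa .$$

For the remaining periods we construct multipliers for the constraints (1). Let $w_i^w$ be the shortfall process started at $w$, and put
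$$\psi(w)=\sum_{i\ge0}\mathbb E\big[g'(s^*-w_i^w)-g'(s^*-w_i^0)\big].$$
With common steps, $w_i^w\ge w_i^0$, and the two differ only if $w+S_i>0$. So the series converges, $\psi\le0$, and $\psi(0)=0$. Since $\mathbb Eg'(s^*-W)=J'(s^*)=0$, telescoping gives
$$g'(s^*-w)=\psi(w)-\mathbb E\psi\big((w+X)^+\big).\tag{17}$$
We have $g'(y)=h-(h+b)\mathbb P(D>y)$, and $w_t$ is stochastically smaller than $W$. Lemma 1(iii) therefore yields
$$\mathbb E|\psi(w_t)|\le(h+b)\sum_{i\ge0}\min\{\varepsilon,\,2e^{-c\delta^2i}\}\le ChL/\delta^2.\tag{18}$$

Now $z_t-w_t=\max\{y_t,-w_t\}$, and $g$ is decreasing on $(-\infty,0]$. By Taylor's formula,
$$g(y_t)\ge g(z_t-w_t)=g(s^*-w_t)+g'(s^*-w_t)(z_t-s^*)+\beta(z_t,w_t).$$
By (3), the first terms on the right have expected sum at least $(T-t_0+1)J^*-\Gamma(s^*)$, and $\Gamma(s^*)\le C\kappa$.

For the middle terms, $X_{t+1}$ is independent of $(z_t,w_t)$. By (17), $\psi(w_{t_0})=0$ and summation by parts, their expected sum equals
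$$\sum_{t=t_0+1}^T\mathbb E\big[\psi(w_t)(z_t-z_{t-1})\big]-\mathbb E\big[\psi(w_{T+1})(z_T-s^*)\big].$$
If $w_t=0$, then $\psi(w_t)=0$. If $w_t>0$, then (1) gives $z_t\le z_{t-1}$. Every term in the first sum is therefore nonnegative. Since $z_T\ge0$, the final term contributes at least $-s^*\mathbb E|\psi(w_{T+1})|$, which is at least $-C\kappa$ by (18). ∎
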